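# Best-response dynamics on parallel links with any number of players: convergence for heavily loaded queues and for some other nonlinear latencies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finitely many players split their traffic over parallel links and best-respond in turn. Brun, Prabhu and Seregina proved convergence for two players and for linear latencies, and made the general case conditional on a conjecture. We prove convergence from every starting point, for any numbers of players and links and for unequal demands, in four cases:

- (a) queueing delays with a pole of finite order, such as M/M/1, in heavy traffic;
- (b) every smooth, increasing, convex latency at every load, if the links have at most two distinct unit costs;
- (c) power and exponential latencies at every load;
- (d) polynomial latencies in sufficiently light or heavy traffic, and M/M/1 delays in sufficiently light traffic.

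In (a), the threshold is polynomial in the number of players and in the smallest share of the demand. The main tool is a convex function that decreases, whatever the latency, at each best response that uses all the loaded links. It also gives local stability in heavy traffic for every smooth, increasing, convex latency with a pole. The number two in (b) cannot be increased.

**Keywords:** Routing games, sequential best responses, potential function, heavy traffic

## 1. INTRODUCTION

When several operators share a set of links, or several dispatchers share a set of servers, each of them divides its own traffic so as to reduce its own delay. Orda, Rom and Shimkin [12] modelled this situation as a game, and showed that on parallel links the Nash equilibrium is unique. The simplest decentralized way to look for it is to let the players re-optimize one after another. This procedure has also been proposed as a load-balancing algorithm for M/M/1 servers [7]. We ask when it converges.

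The known answers mostly require two players, two links, or linear latencies. Convergence for two players on two links was shown in [12]. Altman *et al.* [1] treated any number of players on two linear links. On two links a strategy is a single number, so the theory of aggregative games with strategic substitutes also applies [5, 10, 13]. Mertzios [11] settled the case of two players on any number of links.

Brun, Prabhu and Seregina [3] approached the problem through the joint spectral radius of the Jacobian matrices of the best responses. Their main theorem gives convergence provided this radius is below one. They conjectured that it always is, and verified this for two players and for linear latencies. For equal demands they refer to the convex program of [4], whose solution is the equilibrium.

The closest recent results concern continuous time. Ghosh [6] lets all players drift simultaneously towards their best responses. On parallel links he proves convergence for two players, for two links, for links that differ only in capacity, and for power latencies. He has further results for polynomials of bounded degree, and he finds periodic orbits when latencies are player-specific. He also points out that, in general games, convergence in continuous time does not carry over to players who take turns. Harks [8] proves that interior rest points of regularized Frank–Wolfe dynamics on parallel links are locally stable.

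**Contributions:** We work in the model of [3], with any number $K$ of players and any number of links. We construct a convex function $\Phi$ that decreases whenever the moving player ends up using every loaded link, and we bound its increase at the other moves. Let $\bar\rho$ be the mean utilization and $\alpha$ the smallest share of the demand. Our main result, Theorem 3, gives global convergence in the following cases.

- The latency has a pole of order $m$, and $1-\bar\rho\le c\,\alpha K^{-m}$ for a constant $c$ independent of the players. M/M/1 and M/G/1 delays have $m=1$.
- The links have at most two distinct unit costs. The latency and the load are arbitrary.
- The latency is $\rho^d$ with $d\ge1$, or $e^\rho$. The load is arbitrary.
- The elasticity of the latency has a finite limit at zero and the traffic is light enough, or it has a finite limit at infinity and the traffic is heavy enough.

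The first and last cases rest on $\Phi$. The subcases of a single unit cost, of two links and of power latencies are discrete-time counterparts of results in [6].

Some restriction is necessary. For M/M/1 and similar delays, the equilibrium can be unstable with three unit costs and many players (Theorem 4). We do not settle the intermediate loads for a small number of players, such as three.

Section 2 sets up the game. Section 3 constructs $\Phi$ and derives local stability. Section 4 states and proves the main result. Two longer proofs are in the appendix.

## 2. PROBLEM STATEMENT

### 2.1 Notations

We write $s^+=\max(s,0)$, $a\cdot z$ for the scalar product, and $\|\cdot\|_1$ for the 1-norm. The $n$th iterate of a map $f$ is $f^n$.

### 2.2 Non-cooperative routing game

There are $K$ players and $S$ links. Link $j$ has capacity $r_j>0$ and unit cost $\pi_j>0$. Under load $y$, its latency is
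$$\ell_j(y)=\pi_j\,\phi(y/r_j).$$

**Assumption 1.** *The function $\phi:[0,b)\to[0,\infty)$, where $b=1$ or $b=\infty$, is strictly increasing and convex, and tends to $\infty$ at $b$. It is $C^1$ on $[0,b)$ and $C^2$ on $(0,b)$.*

This assumption holds throughout, and it covers both classes of functions considered in [3]. It implies $\phi>0$ and $\phi'>0$ on $(0,b)$. The *elasticity* of $\phi$ is $E(\rho)=\rho\phi'(\rho)/\phi(\rho)$.

Player $u$ has demand $\lambda_u>0$. We put
$$\Lambda=\sum_u\lambda_u,\qquad r=\sum_jr_j,\qquad \bar\rho=\frac{\Lambda}{r},\qquad \alpha_u=\frac{\lambda_u}{\Lambda},\qquad \alpha=\min_u\alpha_u,$$
and assume $\bar\rho<b$.

A strategy of player $u$ is a vector $x_u\in\mathbb R_+^S$ with sum $\lambda_u$. A profile $x$ has load vector $y=\sum_ux_u$ and utilizations $\rho_j=y_j/r_j$. The set $\mathcal X$ consists of the profiles with $\rho_j<b$ for all $j$. Link $j$ is *loaded* if $y_j>0$, and *idle* otherwise. With $\ell(y)=(\ell_j(y_j))_j$, player $u$ minimizes $x_u\cdot\ell(y)$. Its marginal cost on link $j$ is
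$$g_{u,j}(x)=\ell_j(y_j)+x_{u,j}\,\ell_j'(y_j).$$

### 2.3 Nash equilibrium

A player's cost is strictly convex in its own strategy. The strategy $x_u$ is therefore optimal against the others if and only if, for some *multiplier* $\mu$,
$$g_{u,j}(x)\ge\mu\ \text{ for all } j,\quad\text{with equality if } x_{u,j}>0. \tag{1}$$
A Nash equilibrium is a profile at which (1) holds for every player. Exactly one exists [12, Theorem 2.1]. We denote it by $x^*$, its loads by $y^*$, and its multipliers by $\mu_u^*$.

### 2.4 Best response dynamics

Let $x^{(u)}(x)$ be the profile obtained from $x$ when player $u$ switches to its unique optimal strategy. One round of play is the map
$$f=x^{(K)}\circ\dots\circ x^{(1)}.$$
The numbering of the players is arbitrary. The only fixed point of $f$ is $x^*$.

We say that the dynamics *converge globally* if
$$\sup_{x\in\mathcal X}\|f^n(x)-x^*\|_1\to0.$$
Since $f$ is continuous near $x^*$ (Lemma 1), this implies that $x^*$ is stable in the sense of Lyapunov.

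## 3. THE POTENTIAL APPROACH

We first reduce convergence to finding a function that decreases on a compact invariant set. We then construct a candidate for this function.

### 3.1 Properties of the best-response function

Fix $M>\max_j\,[\ell_j(\bar\rho r_j)+\Lambda\ell_j'(\bar\rho r_j)]$. Every load vector $z$ has a link $k$ with $z_k\le\bar\rho r_k$. For this link and any strategy $a$,
$$\ell_k(z_k)+a_k\ell_k'(z_k)<M. \tag{2}$$
Let $\mathcal Y$ be the set of load vectors $z$ with $\ell_j(z_j)\le M$ for all $j$, and let $\mathcal X_0=\{x\in\mathcal X:y\in\mathcal Y\}$. Both sets are compact and convex.

**Lemma 1.** *Each $x^{(u)}$ maps $\mathcal X_0$ continuously into itself. The set $\mathcal X_0$ contains $f(\mathcal X)$ and a neighbourhood of $x^*$ in $\mathcal X$.*

*Proof.* By (1) and (2), every best response has a multiplier below $M$. After the response, the links used by the mover thus have latency below $M$, and the other links have gained no load. This gives invariance.

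During a round, a link is either used by some mover, after which its latency stays below $M$, or it ends the round idle. So all latencies are below $M$ at $f(x)$, and in particular at $x^*$.

Finally, (1) is a closed condition and $\mathcal X_0$ is compact, so the single-valued map $x^{(u)}$ is continuous. □

Define the *limit set* $\mathcal A=\bigcap_{n\ge0}f^n(\mathcal X_0)$. It is compact and contains $x^*$.

**Lemma 2.** *If $\mathcal A=\{x^*\}$, the dynamics converge globally. Moreover, let $V:\mathcal A\to\mathbb R$ be continuous.*

1. *If $V(f(x))<V(x)$ for all $x\in\mathcal A\setminus\{x^*\}$, then $\mathcal A=\{x^*\}$.*
2. *If $V\ge0$, and $V(f(x))<V(x)$ whenever $V(f(x))>0$, then $V=0$ on $\mathcal A$.*

*Proof.* The sets $f^n(\mathcal X_0)$ are compact and nested, so they eventually lie in any neighbourhood of $\mathcal A$. This proves the first claim.

For $x\in\mathcal A$, the sets $f^{-1}(x)\cap f^n(\mathcal X_0)$ are nonempty, compact and nested. Hence $f(\mathcal A)=\mathcal A$. The maximum of $V$ is therefore attained at a point $f(x)$ with $x\in\mathcal A$, and $V(f(x))\ge V(x)$.

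In case 2, the maximum must then be zero. In case 1, we get $x=x^*$, so $x^*$ maximizes $V$. Any minimizer must also be $x^*$. So $V$ is constant, and $\mathcal A=\{x^*\}$. □

### 3.2 Construction of the potential

Let $F(z)=\sum_j\int_0^{z_j}\ell_j(v)\,dv$ be the Beckmann function [2]. Its Bregman divergence is
$$B(y,z)=F(y)-F(z)-\ell(z)\cdot(y-z)=\sum_jB_j(y,z),\qquad B_j(y,z)=\int_{z_j}^{y_j}(y_j-v)\,\ell_j'(v)\,dv. \tag{3}$$
Each $B_j$ is positive unless $y_j=z_j$. For a strategy $a$ and a profile $x\in\mathcal X_0$, define
$$\Psi(a,z)=F(z)+a\cdot\ell(z),\qquad W(a)=\min_{z\in\mathcal Y}\Psi(a,z),\qquad \Phi(x)=F(y)-\sum_uW(x_u).$$
The function $W$ is continuous and concave, so $\Phi$ is continuous and convex.

The definition is motivated by the identity $\partial\Psi(x_u,z)/\partial z_j=g_{u,j}(x)$ at $z=y$. Condition (1) says that $x_u$ is optimal for the player. When the player uses all loaded links, it also says that $y$ minimizes $\Psi(x_u,\cdot)$. A potential adapted only to best responses is a familiar device for games with a scalar aggregate [5, 10]. Here the aggregate is a vector.

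**Lemma 3.** *The function $\Psi(a,\cdot)$ has a unique minimizer $z(a)$ on $\mathcal Y$. A vector $z\in\mathcal Y$ equals $z(a)$ if and only if, for some $\nu$,*
$$\ell_j(z_j)+a_j\ell_j'(z_j)\ge\nu\ \text{ for all } j,\quad\text{with equality if } z_j>0. \tag{4}$$

*Proof.* The function is strictly convex, and (4) is its optimality condition under the constraints $z\ge0$ and $\sum_jz_j=\Lambda$. It remains to check that no constraint $\ell_j(z_j)\le M$ is active at the minimizer. If one were, moving a little load from $j$ to the link $k$ of (2) would decrease $\Psi$. □

A best response $x'=x^{(u)}(x)$, with loads $y'$, is called *full* if $x'_{u,j}>0$ whenever $y'_j>0$.

**Theorem 1.** *Let $x\in\mathcal X_0$, $x'=x^{(u)}(x)$ and $z=z(x_u')$. Then*
$$\Phi(x)-\Phi(x')\ \ge\ B(y,y')-\big(\ell(z)-\ell(y')\big)\cdot(y-y'). \tag{5}$$
*If the response is full, then $z=y'$, and so $\Phi(x)-\Phi(x')\ge B(y,y')$.*

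*Proof.* We have $W(x_u')=\Psi(x_u',z)$, $W(x_u)\le\Psi(x_u,z)$ and $x_u-x_u'=y-y'$. Hence
$$\Phi(x)-\Phi(x')=F(y)-F(y')+W(x_u')-W(x_u)\ge F(y)-F(y')-\ell(z)\cdot(y-y'),$$
which is (5). For a full response, (1) shows that $y'$ satisfies (4) with $a=x'_u$ and $\nu=\mu$. □

**Corollary 1.** *If all entries of all profiles in $\mathcal A$ are positive, the dynamics converge globally.*

*Proof.* In a round that starts from $x\in\mathcal A$, the players choose the strategies that form $f(x)\in\mathcal A$. All these responses are full. So $\Phi(f(x))<\Phi(x)$ unless nobody moves, and Lemma 2 applies. □

### 3.3 Local stability

**Theorem 2.** *Suppose that at $x^*$ every player uses every loaded link, and that $\ell_j(0)>\max_u\mu_u^*$ for each idle link $j$. Then $x^*$ is locally asymptotically stable.*

*Proof.* By Theorem 1, $W(x_u^*)=\Psi(x_u^*,y^*)$ for all $u$. It follows that
$$\Phi(x)-\Phi(x^*)=B(y,y^*)+\sum_u\big[\Psi(x_u,y^*)-W(x_u)\big]\ge0.$$
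In case of equality, $y=y^*=z(x_u)$ for all $u$. Then (4) implies (1) for every player, so $x=x^*$. Thus $x^*$ is the unique minimizer of $\Phi$.

Let $L$ be the set of links loaded at $x^*$, and let $\mathcal X_L$ be the set of profiles in $\mathcal X_0$ supported on $L$. By continuity and the hypotheses, in a round that starts near $x^*$ each mover uses exactly the links of $L$. So $f$ maps a neighbourhood of $x^*$ into $\mathcal X_L$. If the round also starts in $\mathcal X_L$, all its responses are full. Hence $\Phi$ is a strict Lyapunov function near $x^*$ in $\mathcal X_L$, and Lyapunov's theorem concludes the proof. □

With equal demands, uniqueness makes $x^*$ symmetric, so the first hypothesis always holds. For unequal demands we have the following criterion.

**Corollary 2.** *If all links are loaded at $x^*$ and $\alpha E(\rho_j^*)\ge1$ for all $j$, then $x^*$ is locally asymptotically stable. For every $\phi$ with $b=1$, this condition holds once $\bar\rho$ exceeds a threshold below $1$ that depends only on $\phi$, the capacities and $\alpha$.*

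*Proof.* Put $p_j=\ell_j(y_j^*)$ and $h_j=1/\ell_j'(y_j^*)$. By (1), $x^*_{u,j}=h_j(\mu_u^*-p_j)^+$.

Suppose that $x_{u,k}^*=0$. Each link $j$ used by $u$ then has $p_j<\mu_u^*\le p_k$, and therefore
$$y_j^*/h_j=\sum_v(\mu_v^*-p_j)^+\ge y_k^*/h_k.$$
Summing over the links used by $u$ gives
$$\lambda_u<p_k\sum_jh_j\le p_kh_k\Lambda/y_k^*=\Lambda/E(\rho_k^*),$$
contrary to the hypothesis. So all flows are positive, and Theorem 2 applies.

Now let $b=1$. Convexity gives $\phi(\rho)\le\phi(\rho_0)+(1-\rho_0)\phi'(\rho)$ for $\rho_0<\rho$. Since $\rho_0$ is arbitrary and $\phi\to\infty$, we get $E(\rho)\to\infty$ as $\rho\to1$. It remains to note that $1-\rho_j^*\le(1-\bar\rho)\,r/r_j$. □

## 4. CONVERGENCE OF BEST-RESPONSE DYNAMICS

We say that $\phi$ has a *pole of order* $m>0$ if $b=1$ and $(1-\rho)^{m+2}\phi''(\rho)$ stays between two positive constants for $\rho$ near $1$. The M/M/1 delay $1/(1-\rho)$ and the Pollaczek–Khinchine delay have poles of order 1.

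Our main result is the following.

**Theorem 3.** *Under Assumption 1, for any numbers of players and links, the sequential best-response dynamics converge globally to the Nash equilibrium in each of the following cases.*

**(a)** *$\phi$ has a pole of order $m$ and*
$$1-\bar\rho\le c\,\alpha\,K^{-m},$$
*where $c>0$ is a constant that depends only on $\phi$ and on the links.*

**(b)** *The unit costs $\pi_j$ take at most two distinct values.*

**(c)** *$\phi(\rho)=\rho^d$ for a real $d\ge1$, or $\phi(\rho)=e^\rho$.*

**(d)** *$E$ has a finite limit at $0$ and $\bar\rho$ is small enough; or $b=\infty$, $E$ has a finite limit at $\infty$, and $\bar\rho$ is large enough. Here the thresholds depend on $\phi$, the links and the shares $\alpha_u$.*

The condition at $0$ in (d) holds whenever $\phi(0)>0$ or $\phi'(0)>0$. Both conditions on $E$ hold for polynomials.

### 4.1 Queueing delays in heavy traffic

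Even in heavy traffic a response need not be full, and then (5) has an error term. However, a player leaves a link unused only when that link is far closer to saturation than it is after some other move of the same round. Such a swing makes the terms $B$ in (5) large enough to absorb all the errors of the round.

Let $x^0=x,x^1,\dots,x^K=f(x)$ be the successive profiles of a round, with loads $y^0,\dots,y^K$. Put
$$D=\sum_{u=1}^KB(y^{u-1},y^u),\qquad \varepsilon=\Big(\frac{1-\bar\rho}{\alpha}\Big)^{1/m}.$$

**Lemma 4.** *Let $\phi$ have a pole of order $m$. There are $\varepsilon_0,C>0$, depending only on $\phi$ and the links, such that if $\varepsilon\le\varepsilon_0$, then for all $x\in\mathcal X_0$ and all $u$,*
$$\Phi(x^{u-1})-\Phi(x^u)\ge\tfrac12B(y^{u-1},y^u)-CK\varepsilon^2D.$$

*Proof.* See Appendix A. □

*Proof of Theorem 3(a).* The hypothesis reads $K\varepsilon\le c^{1/m}$. Choose $c$ with $c^{1/m}\le\varepsilon_0$ and $Cc^{2/m}\le1/4$. Summing Lemma 4 over the round gives
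$$\Phi(x)-\Phi(f(x))\ge\big(\tfrac12-CK^2\varepsilon^2\big)D\ge\tfrac14D.$$
We have $D=0$ only if nobody moves, that is, only if $x=x^*$. Lemma 2 applies. □

**Remark 1.** This proof does not need the links to share the same function $\phi$. It applies to $\ell_j(y)=\pi_j\phi_j(y/r_j)$ whenever all the $\phi_j$ satisfy Assumption 1 and have poles of the same order. An example is a set of M/G/1 queues with different service distributions of finite variance.

### 4.2 Links with at most two unit costs

For $v\in\mathbb R^K$, let $\|v\|_*=\sum_u|v_u|+|\sum_uv_u|$. The next lemma is a form of the classical stability of sequential Cournot adjustment with slopes in $(-1,0]$; compare [13].

**Lemma 5.** *Let $v'$ be obtained from $v$ by updating the coordinates $u=1,\dots,K$ in turn. Suppose that just after its update, coordinate $u$ satisfies*
$$v_u=0\quad\text{or}\quad v_u\sum_iv_i<0. \tag{6}$$
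*Then $v'=0$ or $\|v'\|_*<\|v\|_*$.*

*Proof.* Add a coordinate $v_0=-\sum_{i\ge1}v_i$. The extended vector has sum zero, and its 1-norm is $\|v\|_*$.

By (6), update $u$ sets $v_u$ to $-\theta_u\sum_{i\ge1,\,i\ne u}v_i$ for some $\theta_u\in[0,1)$. It thus replaces $(v_0,v_u)$ by $(1-\theta_u,\theta_u)(v_0+v_u)$. This is multiplication by a column-stochastic matrix.

In the product of the $K$ matrices, each entry of row $0$ is at least $p=\prod_u(1-\theta_u)>0$. Subtracting $p$ from every entry of that row does not change the action on vectors with sum zero. It leaves a nonnegative matrix with column sums $1-p$. Hence $\|v'\|_*\le(1-p)\|v\|_*$. □

*Proof of Theorem 3(b).* Put $\xi_{u,j}=x_{u,j}/r_j$, so that
$$g_{u,j}=\pi_j\big[\phi(\rho_j)+\xi_{u,j}\,\phi'(\rho_j)\big].$$
The bracket increases strictly when $\xi_{u,j}$ increases and $\rho_j$ does not decrease.

First take two links $j,k$ with $\pi_j=\pi_k$, and let $v_i=\xi_{i,j}-\xi_{i,k}$. Then $\sum_iv_i=\rho_j-\rho_k$. Suppose that $v_u>0$ just after player $u$ has moved. Then $x_{u,j}>0$, so $g_{u,j}\le g_{u,k}$, and this forces $\rho_j<\rho_k$. The case $v_u<0$ is symmetric. So (6) holds, and Lemmas 5 and 2 show that $v=0$ on $\mathcal A$.

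Thus, on $\mathcal A$, each player's flows are proportional to the capacities within each class of links of equal unit cost. If there is only one class, $\mathcal A$ is a single point.

Otherwise, take $j$ and $k$ in different classes, whose total capacities are $R$ and $R'$. For $x\in\mathcal A$, let $v_i=\xi_{i,j}-\xi^*_{i,j}$. Since $x^*\in\mathcal A$, flow conservation gives
$$\xi_{i,k}-\xi_{i,k}^*=-(R/R')\,v_i.$$
This also holds at the intermediate profiles of the round, because their strategies come from $x$ or from $f(x)$.

Let $x'$ be the profile just after player $u$ has moved. Suppose that $v_u>0$ and $\sum_iv_i\ge0$ at $x'$. Then $x'_{u,j}>0$ and $x_{u,k}^*>0$, so
$$g_{u,j}(x')\le g_{u,k}(x')<g_{u,k}(x^*)\le g_{u,j}(x^*)<g_{u,j}(x'),$$
which is impossible. Exchanging $j$ and $k$ handles $v_u<0$. So (6) holds again, and $v=0$ on $\mathcal A$. This means that $\mathcal A=\{x^*\}$. □

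### 4.3 Power and exponential latencies

*Proof of Theorem 3(c).* If $\phi(\rho)=\rho^d$, then $\ell_j(y)=(y/\tilde r_j)^d$ with $\tilde r_j=r_j\pi_j^{-1/d}$. The game is thus a game with a single unit cost, and (b) applies. Its proof also shows that
$$x_{u,j}^*=\lambda_u\,\tilde r_j\Big/\sum_k\tilde r_k>0. \tag{7}$$

If $\phi(\rho)=e^\rho$, then $\log g_{u,j}$ is the derivative with respect to $x_{u,j}$ of the strictly convex function
$$V(x)=\sum_j\Big[y_j\log\pi_j+\frac{y_j^2}{2r_j}+\sum_u\int_0^{x_{u,j}}\log\Big(1+\frac s{r_j}\Big)ds\Big].$$
Taking logarithms in (1) shows that a best response is the unique minimizer of $V$ in the mover's strategy. Lemma 2 applies. □

Exponential costs are known to play a special role in other congestion games as well [9].

### 4.4 Latencies whose elasticity has a limit

*Proof of Theorem 3(d).* Fix the links and the shares, and write $t=\bar\rho$.

Suppose first that $t\to0$ and $\phi(0)>0$. Then $g_{u,j}\to\pi_j\phi(0)$ uniformly on $\mathcal X$. For small $t$, best responses therefore use only the links of least unit cost. After one round, the dynamics are those of the game restricted to these links, and (b) applies.

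In the remaining cases, let $d$ be the limit of $E$. Convexity gives $E\ge1-\phi(0)/\phi$, so $d\ge1$. Divide all flows by $t$ and all latencies by $\phi(t)$. The resulting game has demands $\alpha_ur$ and latency function $\phi_t(s)=\phi(ts)/\phi(t)$. Its profiles form a compact set $\mathcal X'$ that does not depend on $t$; when $b=1$, the capacity constraints are void for small $t$. For each $s>0$,
$$\log\phi_t(s)=\int_1^sE(tv)\,\frac{dv}v\longrightarrow d\log s.$$
The functions $\phi_t$ are nonnegative and increasing, so $\phi_t(s)\to s^d$ uniformly on bounded intervals.

The players' costs thus converge uniformly to those of the game with latency $s^d$, in which best responses are unique and continuous. Let $f_t$ be the round map of the rescaled game, and $f_{\lim}$ that of the limit game. By compactness, $f_t^n\to f_{\lim}^n$ uniformly for each fixed $n$.

By (c) and (7), there is an $n$ such that the entries of the profiles in $f_{\lim}^n(\mathcal X')$ are bounded away from zero. For $t$ close enough to its limit, the same holds for $f_t^n(\mathcal X')$. This set contains the limit set, so Corollary 1 applies. □

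### 4.5 Limits of the result

**Theorem 4.** *Let $b=1$, and suppose that $\phi\phi''/\phi'^2$ has a finite limit larger than $1$ as $\rho\to1$. There is a sequence of games on three links in which $x^*$ is unstable, because the Jacobian of $f$ at $x^*$ has an eigenvalue of modulus larger than $1$. Along this sequence, $K\to\infty$, $\bar\rho\to1$, and $\alpha\min_jE(\rho_j^*)$ is bounded away from zero.*

*Proof.* See Appendix B. □

The limit equals $2$ for M/M/1 and M/G/1 delays. For each such latency, the number two in Theorem 3(b) is optimal, and the condition of Corollary 2 is optimal up to a constant factor. The conjecture of [3] cannot hold in full generality either.

For a pole of order $m$, Corollary 2 gives local stability when $1-\bar\rho$ is at most a constant times $\alpha$. We do not know whether global convergence requires the additional factor $K^{-m}$ of Theorem 3(a).

## APPENDIX

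## A. PROOF OF LEMMA 4

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\phi$ and the links. We take $\varepsilon_0$ small in terms of these constants. Put $\eta=1-\bar\rho=\alpha\varepsilon^m$.

For every $y\in\mathcal Y$, the *residual capacities* $r_j-y_j$ are positive and sum to $r\eta$. In particular, $y_j\ge r_j/2$. Integrating the bounds on $\phi''$ gives, for $0<r_j-v\le r\eta$,
$$\ell_j(v)\asymp(r_j-v)^{-m},\qquad \ell_j'(v)\asymp(r_j-v)^{-m-1},\qquad \ell_j''(v)\asymp(r_j-v)^{-m-2}.$$
So the logarithmic derivative of $\ell_j+w\ell_j'$ is $\asymp1/(r_j-v)$, uniformly in $w\ge0$. For $v\le v'$ in this range, it follows that
$$\log\frac{\ell_j(v')+w\,\ell_j'(v')}{\ell_j(v)+w\,\ell_j'(v)}\asymp\log\frac{r_j-v}{r_j-v'}. \tag{8}$$

**Step 1: the size of a multiplier.** Consider the move of any player $u$. Let $a$ be its new strategy and $\mu$ its multiplier. Write $y=y^{u-1}$, $y'=y^u$ and $s_j=r_j-y_j'$.

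Some link has $a_j\ge\lambda_u/S$, and so $\mu\ge a_j\ell_j'(y_j')\gtrsim\alpha_u\eta^{-m-1}$. Some link $k$ has $s_k\ge r\eta/S$, and so $\mu\lesssim\eta^{-m}+\alpha_u\eta^{-m-1}$. Since $\eta\le\alpha_u$, we obtain
$$\mu\asymp\alpha_u\eta^{-m-1},\qquad \delta:=\mu^{-1/m}\lesssim\varepsilon\eta.$$
By (1), $\ell_j(y'_j)\ge\mu$ if $a_j=0$, and $a_j\ell'_j(y'_j)\le\mu$ for all $j$. Hence
$$a_j=0\ \Longrightarrow\ s_j\lesssim\delta,\qquad\qquad a_j\ge\alpha_ur_j/2\ \Longrightarrow\ s_j\gtrsim\eta. \tag{9}$$

If the response of $u$ is full, the lemma follows from Theorem 1. We therefore assume that $a_i=0$ for some link $i$.

**Step 2: a lower bound on $D$.** Since $y_i^K\ge r_i/2$, some player $u'$ chooses a flow of at least $\alpha_{u'}r_i/2$ on link $i$ in this round. Apply (9) to the moves of $u$ and $u'$. Among the residuals $r_i-y_i^1,\dots,r_i-y_i^K$, one is at most $C_1\delta$ and one is at least $c_1\eta$, for suitable constants $C_1$ and $c_1$. As $\varepsilon_0$ is small, $2C_1\delta\le c_1\eta$.

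Let $\sigma$ be either $C_1\delta$ or $c_1\eta/2$. The $K$ segments that join consecutive residuals of link $i$ cover $[\sigma,2\sigma]$. Let $L_t$ be the length of the part of the $t$th segment that lies in this interval. By (3),
$$B_i(y^{t-1},y^t)\gtrsim\sigma^{-m-1}L_t^2.$$
Since $\sum_tL_t\ge\sigma$, the Cauchy–Schwarz inequality gives $D\gtrsim\sigma^{1-m}/K$. Using both values of $\sigma$, we get
$$\delta^{1-m}+\eta^{1-m}\lesssim KD. \tag{10}$$

**Step 3: the minimizer $z=z(a)$.** Put $G_j=\ell_j+a_j\ell_j'$, which is strictly increasing. All $z_j$ are positive, so (4) gives $G_j(z_j)=\nu$ for all $j$. By (1), $G_j(y_j')\ge\mu$, with equality if $a_j>0$. The vectors $z$ and $y'$ have the same sum, so some link has $z_j\ge y_j'$. Hence $\nu\ge\mu$.

Suppose that $z_j<y_j'$. Then $G_j(y_j')>\mu$, so $a_j=0$. Thus $\ell_j(z_j)=\nu\ge\mu$, and
$$y_j'-z_j\le r_j-z_j\lesssim\delta.$$
As the two sums are equal, we deduce that $z_j-y_j'\lesssim\delta\lesssim\varepsilon\eta$ for every $j$.

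The link $k$ of Step 1 has $s_k\gtrsim\eta$. By (9) it is used by $u$, so $G_k(y_k')=\mu$ and $z_k\ge y'_k$. Now (8) gives $\log(\nu/\mu)\lesssim\varepsilon$.

Let $J=\{j:z_j>y_j'\}$ and $e_j=\ell_j(z_j)-\ell_j(y_j')$. For $j\in J$, apply (8) with $w=0$ and with $w=a_j$:
$$\log\frac{\ell_j(z_j)}{\ell_j(y_j')}\lesssim\log\frac{G_j(z_j)}{G_j(y_j')}\le\log\frac\nu\mu\lesssim\varepsilon.$$
So $e_j\lesssim\varepsilon\,\ell_j(y_j')$. Moreover $\ell_j(y_j')\le\nu\lesssim\mu$, so $\delta\lesssim s_j\lesssim\eta$. Together with (10), this yields
$$\frac{e_j^2}{\ell_j'(y_j')}\lesssim\varepsilon^2s_j^{1-m}\lesssim\varepsilon^2\big(\delta^{1-m}+\eta^{1-m}\big)\lesssim K\varepsilon^2D\qquad(j\in J). \tag{11}$$

**Step 4: the error term.** The error in (5) is $\sum_je_j(y_j-y_j')$. If $e_j<0$, then $a_j=0$ by Step 3, so $y_j\ge y_j'$. A term can therefore be positive only if $j\in J$ and $y_j>y_j'$.

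For such a link, convexity of $\ell_j$ gives $B_j(y,y')\ge\frac12\ell_j'(y_j')(y_j-y_j')^2$. Hence
$$e_j(y_j-y_j')\le\tfrac14\ell_j'(y_j')(y_j-y_j')^2+\frac{e_j^2}{\ell_j'(y_j')}\le\tfrac12B_j(y,y')+\frac{e_j^2}{\ell_j'(y_j')}.$$
Summing over these links and using (5) and (11) proves the lemma. □

## B. PROOF OF THEOREM 4

We construct an equilibrium at which large players use all three links and small players use only two.

**Step 1: the games.** Let $1+\kappa$ be the limit of $\phi\phi''/\phi'^2$, so that $\kappa>0$. Fix $0<\tau<\kappa/(2+\kappa)$, and put $\chi(s)=\tau(s+\kappa)-\kappa$. Then $\chi(2)<0$. Choose an odd integer $q\ge5$ with $\chi(q-1)>1$, and set
$$(\beta_1,\beta_2,\beta_3)=(q+1,\ q-1,\ 3/2),\qquad \beta_j'=\chi(\beta_j),\qquad p_j=\frac{1+\kappa}{\beta_j+\kappa}.$$
These choices give $p_1<p_2<\tau<p_3<1$. Define $h_1,h_2,h_3$ by the partial fraction expansion
$$\sum_j\frac{h_j}{s-\beta_j}=\frac{(s-2)(s-q)}{\prod_j(s-\beta_j)}. \tag{12}$$
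They sum to $1$, and they are positive because $\beta_3<2<\beta_2<q<\beta_1$. Put $\gamma=(h_2\beta_1'+h_1\beta_2')/(h_1+h_2)>0$.

Take $n$ large players with $\mu_u=1$, followed by $n'=\lfloor nq/\gamma\rfloor$ small players with $\mu_u=\tau$. Set $x^*_{u,j}=h_j(\mu_u-p_j)^+$. This defines the demands, and loads $y_j^*$ of order $n$.

The elasticity is continuous and tends to infinity at $1$. For large $n$, we can therefore choose $\rho_j^*\in[1/2,1)$ with $E(\rho_j^*)=y_j^*/(h_jp_j)$, and then $\rho_j^*\to1$. Let $r_j=y_j^*/\rho_j^*$ and $\pi_j=p_j/\phi(\rho_j^*)$.

With these parameters, $\ell_j(y_j^*)=p_j$ and $\ell_j'(y_j^*)=1/h_j$. So $x^*$ satisfies (1) and is the equilibrium. Also, $\alpha$ is of order $1/n$ and $E(\rho_j^*)$ is of order $n$, which gives the last sentence of the theorem.

**Step 2: linearization.** Since $p_3>\tau$, the set $\mathcal S_u$ of links used in the response of player $u$ is constant near $x^*$. By the implicit function theorem, the response is $C^1$ there. Its variation is the unique solution of the linearized system (1). This system reads $\delta x_u=-N_u\,\delta y'$, where $\delta y'$ is the variation of the loads after the move, and
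$$(N_uw)_j=\beta_{u,j}w_j-h_j\,\frac{\sum_{k\in\mathcal S_u}\beta_{u,k}w_k}{\sum_{k\in\mathcal S_u}h_k}\quad(j\in\mathcal S_u),\qquad (N_uw)_j=0\quad(j\notin\mathcal S_u).$$
Here
$$\beta_{u,j}=1+x_{u,j}^*\frac{\ell_j''(y_j^*)}{\ell_j'(y_j^*)}=1+\Big(\frac{\mu_u}{p_j}-1\Big)\frac{\phi\phi''}{\phi'^2}(\rho_j^*).$$
As $n\to\infty$, this tends to $\beta_j$ for a large player and to $\beta_j'$ for a small one.

We regard each $N_u$ as an operator on the plane of vectors with sum zero. Let $N$ and $N'$ be its limits for the large and the small players. Define
$$H_n(\sigma)=\det\Big[\Big(I+\frac\sigma nN_1\Big)\cdots\Big(I+\frac\sigma nN_K\Big)-\Big(1-\frac\sigma n\Big)I\Big].$$

Suppose that $H_n(\sigma)=0$ with $\sigma\ne0,n$, and put $\zeta=1-\sigma/n$. Take $w^K\neq0$ in the kernel, and define $w^{u-1}=(I+(1-\zeta)N_u)w^u$ for $u=K,\dots,1$. Then $w^0=\zeta w^K$. With $X_u=-N_uw^u$, we have $w^u-w^{u-1}=(1-\zeta)X_u$. Summing gives $w^K=\sum_uX_u$, so $X\ne0$, and
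$$w^u=\sum_{v\le u}X_v+\zeta\sum_{v>u}X_v.$$
The linearized round therefore maps $\zeta X$ to $X$. So $1/\zeta$ is an eigenvalue of the Jacobian of $f$.

**Step 3: the limit operators.** By (12), the vectors
$$v=\Big(\frac{h_j}{\beta_j-2}\Big)_j,\qquad \tilde v=\Big(\frac{h_j}{\beta_j-q}\Big)_j$$
have sum zero. Substitution gives $Nv=2v$ and $N\tilde v=q\tilde v$. The two vectors are orthogonal for $\langle w,w'\rangle=\sum_jw_jw_j'/h_j$, because $(q-2)\langle v,\tilde v\rangle=\sum_j(\tilde v_j-v_j)=0$.

For the small players,
$$N'w=\frac{h_2\beta_1'w_1-h_1\beta_2'w_2}{h_1+h_2}\,(1,-1,0).$$
So $\Pi=N'/\gamma$ is a projection of rank one. Let $\omega$ and $1-\omega$ be its diagonal entries in the basis $(v,\tilde v)$. From $\beta_j'=\tau(\beta_j-2)+\chi(2)$ we obtain
$$\omega=\frac{\langle v,\Pi v\rangle}{\langle v,v\rangle}=\frac{h_1h_2\,\chi(2)}{\gamma\,(h_1+h_2)\langle v,v\rangle}\Big(\frac1{\beta_1-2}-\frac1{\beta_2-2}\Big)^2<0.$$

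**Step 4: an unstable eigenvalue.** Locally uniformly in $\sigma\in\mathbb C$,
$$H_n(\sigma)\to H(\sigma)=\det\big(e^{\sigma N}e^{\sigma q\Pi}-I\big).$$
Write $P=e^{2\sigma}$ and $Q=e^{q\sigma}$. Since $e^{\sigma q\Pi}=I+(Q-1)\Pi$, the product $e^{\sigma N}e^{\sigma q\Pi}$ has determinant $PQ^2$ and trace $P+Q+(Q-1)(\omega P+(1-\omega)Q)$. Hence
$$H(\sigma)=(Q-1)\big[PQ-1+(1-\omega)(P-Q)\big].$$

Take $\sigma=t+i\pi$ with $t$ real. Since $q$ is odd, the bracket equals
$$(1-\omega)\big(e^{2t}+e^{qt}\big)-e^{(q+2)t}-1.$$
This is $-2\omega>0$ at $t=0$, and it tends to $-\infty$ as $t\to\infty$. So $H$ has a zero with positive real part.

By Hurwitz's theorem, $H_n$ has zeros $\sigma_n$ that converge to this zero. For large $n$ we have $0<|1-\sigma_n/n|<1$, so Step 2 gives an eigenvalue of modulus larger than $1$. A fixed point of a $C^1$ map with such an eigenvalue is unstable. □
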